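# Zero-Delay Coding of Vector Gaussian Sources without Feedback: Square-Root Bounds on the Rate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay coding of a $p$-dimensional Gaussian autoregressive source $x_{t+1}=Ax_t+Bw_t$, with $B$ invertible, at mean squared error (MSE) $D$. The encoder has no feedback loop and no memory. It sees only the current sample and randomness shared with the decoder. For every such source, stable or unstable, we construct a fixed-length code of this kind whose MSE is at most $D$ at all times, and we bound its excess rate over the nonanticipative rate distortion function (NRDF).

Suppose that $A,B,B^{-1}$ have bounded norms and that $e^{-o(p)}\le D\le d_0p$ for a small constant $d_0$. Then, as $p\to\infty$, the excess is at most
$$(1+o(1))\sqrt{p\ln(p^{3/2}/D)}\quad\text{nats per vector}.$$
If, in addition, $A$ has no eigenvalue inside the unit circle, we prove converses for all memoryless encoders, including variable-length ones. The bound is exact, with its constant, for $D=O(\sqrt p)$. It has the right order for $D\le p^{1-\beta}$ with fixed $\beta>0$, and it is within a factor $O(\sqrt{\ln p})$ of the optimum up to $D=d_0p$. With feedback, the excess is known to be $O(\ln p)$.

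## I. Introduction

A zero-delay source code must reproduce each sample before the next one arrives. This requirement is common in remote estimation and networked control, where the source may be unstable and the sensor may be far simpler than the receiver.

The usual benchmark for such codes is the NRDF. Stavrou, Østergaard, Charalambous and Derpich [1] bounded the gap to it by $\frac p2\log_2\frac{\pi e}{6}+1$ bits for vector Gaussian autoregressive (AR) sources. They also observed that lattice quantization removes the gap per dimension as $p\to\infty$; see also [2], [4]. The strong functional representation lemma [5] reduces the gap to the logarithm of the NRDF plus a constant, even for nonlinear systems [6].

All these schemes are closed-loop: the encoder tracks what the decoder knows. In [1], the loop around the Kalman filter is introduced precisely to accommodate unstable sources. Yet the NRDF itself is attained by a memoryless linear sensor [3]. It is therefore natural to ask whether the loop is needed, and how much rate it saves. Over a finite horizon, Wyner–Ziv binning [7] can replace prediction as $p\to\infty$. At finite $p$ and over an infinite horizon, binning errors recur forever, and an unstable source amplifies each one exponentially.

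In this paper, we give a memoryless fixed-length encoder, together with a decoder that recovers from these errors. For well-conditioned sources with $e^{-o(p)}\le D\le d_0p$, the scheme reaches the NRDF per dimension. We then show that, when such a source has no stable mode, every memoryless encoder loses at least a constant times $\sqrt p$ nats per vector. For $D=O(\sqrt p)$ we determine the loss asymptotically exactly.

*Notation.* Rates are in nats. We write $x^t=(x_1,\dots,x_t)$, $|S|$ for a determinant, $\|S\|$ for the operator norm, and $\|v\|_S^2=v^TSv$. Entropy, differential entropy and relative entropy are $H$, $h$ and $\mathbb D$. The positive constants $c,C$ may change from line to line.

## II. Problem Statement

The source is
$$x_{t+1}=Ax_t+Bw_t,\qquad x_0=0,\tag{1}$$
where $A,B\in\mathbb R^{p\times p}$ are known, $B$ is invertible, and the $w_t$ are i.i.d. $N(0,I)$. Put $W=BB^T$.

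**Definition 1 (Memoryless encoder).** A memoryless encoder is a random sequence $f=(f_t)$ of jointly measurable maps, independent of the source and known to the decoder. Each $f_t$ maps $\mathbb R^p$ into a prefix-free set of binary words, and the word sent at time $t$ is
$$z_t=f_t(x_t).$$
The encoder is *shift-invariant* if the $f_t$ are independent and $f_t(\cdot+v)$ has the law of $f_t$ for every $v\in\mathbb R^p$.

Nested lattice encoders with independent uniform dithers are shift-invariant. In the general class, the maps may be deterministic, time-varying and arbitrarily aligned across time.

The decoder output $y_t$ is any function of $\mathcal F_t=(z^t,f)$. Let $l_t$ be the length of $z_t$ multiplied by $\ln2$. Define
$$R_{\rm ml}(D)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,l_t\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\|x_t-y_t\|^2\le D,\tag{2}$$
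where the infimum is over all memoryless encoders and all decoders. Let $R_{\rm si}(D)$ be the infimum over shift-invariant encoders. Let $R^{\rm op}_{\rm ZD}(D)$ be the infimum over zero-delay encoders with unlimited memory. Then
$$R^{\rm na}(D)\le R^{\rm op}_{\rm ZD}(D)\le R_{\rm ml}(D)\le R_{\rm si}(D),$$
where $R^{\rm na}$ is the NRDF.

## III. Preliminaries

By [3], the NRDF of (1) is given by the convex program
$$R^{\rm na}(D)=\min\Big\{\tfrac12\ln\tfrac{|\Pi|}{|P|}:\ \Pi=APA^T+W,\ \ 0\prec P\preceq\Pi,\ \ \operatorname{tr}P\le D\Big\}.\tag{3}$$
For a feasible $P$, put
$$\kappa=\lambda_{\max}(P^{-1}\Pi),\qquad\vartheta=\lambda_{\max}(W^{-1}\Pi),\qquad\rho=\|\Pi^{-1/2}AP^{1/2}\|=\sqrt{1-1/\vartheta}.$$
We call the source *$K$-regular* if $\|A\|,\|B\|,\|B^{-1}\|\le K$. Throughout, $d=D/p$.

**Lemma 1 (Optimal covariance).** If the source is $K$-regular and $d$ is sufficiently small in terms of $K$, then (3) has a minimizer with $\operatorname{tr}P=D$, $\vartheta\le2$, and
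$$P^{-1}=\mu I+A^T\Pi^{-1}A\ \text{ for some }\mu>0,\qquad\tfrac d2I\preceq P\preceq2dI.\tag{4}$$

*Proof.* The objective equals $\frac12\ln|W|+\frac12\ln|P^{-1}+A^TW^{-1}A|$. It decreases in $P$ and diverges as $P$ becomes singular. Without the constraint $P\preceq\Pi$, it therefore has a minimizer with $\operatorname{tr}P=D$. The equation in (4) is its Lagrange condition.

The eigenvalues of $P^{-1}$ then lie in $[\mu,\mu+K^4]$, and hence so does $1/d$. For small $d$ this gives the stated bounds. It also gives $P\preceq W\preceq\Pi$. ∎

We use the following standard facts; see [15] for (F1)–(F4) and [16] for (F5).

- **(F1)** For $\xi\sim N(0,I)$, we have $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$. If $\varphi$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2L^2/2}$.
- **(F2)** If $Q$ is Gaussian with covariance $V$, then $\mathbb D(Q'\|Q)\le\frac12\|V\|\,\mathbb E_{Q'}\|\nabla\ln(dQ'/dQ)\|^2$.
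- **(F3)** If $\|F\|\le\rho\le1$, the channel $\xi\mapsto F\xi+N(0,I-FF^T)$ multiplies $\mathbb D(\cdot\|N(0,I))$ by at most $\rho^2$.
- **(F4)** $\mathbb E_{Q'}\varphi\le\mathbb D(Q'\|Q)+\ln\mathbb E_Qe^\varphi$. In particular, if $Y$ is Gaussian under $Q$ with covariance $V$, then $\|\mathbb E_{Q'}Y-\mathbb E_QY\|^2\le2\|V\|\,\mathbb D(Q'\|Q)$.
- **(F5)** If $\mathbb Ee^{\lambda Z}\le(1-2\lambda)^{-n/2}$ for $0\le\lambda<\frac12$, then $\mathbb P(Z\ge n+2\sqrt{nx}+2x)\le e^{-x}$ for all $x\geq0$.

## IV. Realization Scheme without Feedback via Kalman Filtering

Fix a feasible $P$ in (3) and an integer $M$. Set
$$\Phi=(P^{-1}-\Pi^{-1})^{1/2},\qquad S=\Phi\Pi\Phi^T+I,\qquad G=\Pi\Phi^TS^{-1}.$$
Then $|S|=|\Pi|/|P|$ and $GSG^T=\Pi-P$. Let $q=p+2$, and let $\mathcal B\subset\mathbb R^p$ be the centered ball of radius $\sqrt q$. The uniform law on $\mathcal B$ has covariance $I$.

*Shared randomness.* For each $t$, draw an independent Poisson process of points $(u,\tau)\in\mathbb R^p\times\mathbb R_+$ with intensity $du\,d\tau/\operatorname{vol}\mathcal B$. Give each point an independent uniform label in $\{1,\dots,M\}$.

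*Processing at the encoder.* Among the points with $u\in\Phi x_t+\mathcal B$, select the point $(u_t,\tau_t)$ with the smallest $\tau$, and send its label. This encoder is memoryless and shift-invariant.

*Processing at the decoder.* A *path* at time $t$ chooses, for every $j\le t$, a point $(u_j',\tau_j')$ of the $j$-th process that carries the received label. Along each path, run the Kalman filter
$$\nu_j'=S^{-1/2}(u_j'-\Phi A\hat x_{j-1}'),\qquad\hat x_j'=A\hat x_{j-1}'+GS^{1/2}\nu_j',\qquad\hat x_0'=0.\tag{5}$$
The decoder finds a path minimizing
$$\sum_{j\le t}\big(\|\nu_j'\|^2+2\tau_j'\big)\tag{6}$$
and outputs its final estimate $y_t=\hat x_t'$. A minimizer exists, because almost surely only finitely many paths have cost below any given level. The minimization is repeated at each time, so wrong decisions about the past can be revised.

## V. Bounds to the Zero-Delay Rate of Memoryless Encoders

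### A. Upper bound

**Theorem 1 (Upper bound).** Consider any source (1) and any $D>0$. Let $P$ attain (3), and put
$$\Lambda_0=\ln(e\kappa\vartheta\sqrt p),\qquad\chi=p\|P\|/D.$$
There is a fixed-length code with a shift-invariant memoryless encoder such that $\mathbb E\|x_t-y_t\|^2\le D$ for every $t$, and whose rate is at most
$$R^{\rm na}(D)+\sqrt{p\Lambda_0}+C\big(\Lambda_0+(1+\chi)\sqrt p\big).\tag{7}$$
Here $C$ is an absolute constant.

*Proof.* See Appendix A. ∎

### B. Lower bounds

**Theorem 2 (Lower bounds).** For each $K$ there are constants $d_0,c,C>0$ with the following property. Let the source be $K$-regular, let $D\le d_0p$, and put $\Lambda=\ln(p^{3/2}/D)$.

(a) Shift-invariant encoders satisfy
$$R_{\rm si}(D)-R^{\rm na}(D)\ge\big(1-C\sqrt{D/p}\big)\sqrt{p\Lambda}-C\big(\sqrt p\,\Lambda^{1/4}+\Lambda\big).$$

(b) If every eigenvalue of $A$ has modulus at least one, then
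$$R_{\rm ml}(D)-R^{\rm na}(D)\ge\sqrt{p\Lambda}-C\big(D+\sqrt p\,\Lambda^{1/4}+\Lambda\big).$$

(c) Under the hypothesis of (b), we also have
$$R_{\rm ml}(D)-R^{\rm na}(D)\ge c\sqrt{p\ln(p/D)}-C\ln(p/D).$$

*Proof.* See Appendix B. ∎

The three bounds have a common cause. The rate that the decoder needs at time $t$ grows with $\|w_{t-1}\|^2$, which fluctuates on the scale $\sqrt p$. In each of the three cases, the encoder cannot adapt to this fluctuation.

### C. High-dimensional sources

**Corollary 1 (Rate loss without feedback).** Consider $K$-regular sources with $K$ fixed, $p\to\infty$, and $e^{-o(p)}\le D\le d_0p$. Then
$$R_{\rm ml}(D)\le R_{\rm si}(D)\le R^{\rm na}(D)+(1+o(1))\sqrt{p\Lambda},$$
and the second inequality is an asymptotic equality when $D=o(p)$.

Suppose also that $A$ has no eigenvalue inside the unit circle. Then $R_{\rm ml}(D)-R^{\rm na}(D)$ is

1. $(1+o(1))\sqrt{p\ln(p^{3/2}/D)}$ if $D=O(\sqrt p)$;
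2. $\Theta(\sqrt{p\Lambda})$ if $D\le p^{1-\beta}$ for a fixed $\beta>0$;
3. $\Omega\big(\sqrt{p\ln(p/D)}\big)$ throughout the range.

*Proof.* Lemma 1 gives $\kappa\le C/d$, $\vartheta\le2$ and $\chi\le2$, so $\Lambda_0\le\Lambda+C$. Moreover, $\frac12\ln p\le\Lambda=o(p)$. In case 2, $\Lambda\le(1+\frac1{2\beta})\ln(p/D)$. Now apply Theorems 1 and 2. ∎

**Remark 1 (Relations to existing results).**

(1) With feedback, one can apply [5] to the Kalman prediction error at each step; compare [6]. This gives $R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+O(\ln p)$ in the setting of Corollary 1. Statements 1–3 therefore also describe $R_{\rm ml}-R^{\rm op}_{\rm ZD}$, the operational value of the loop. For $A=0$ that encoder is itself memoryless, so parts (b) and (c) of Theorem 2 need some hypothesis on $A$.

(2) Replacing prediction by binning goes back to [7], and it is used for sources with memory in [8], [9]. The closest precursor of our scheme is due to Sahai and Mitter [10]. They stabilize unstable plants with bounded disturbances using randomly labeled, nearly memoryless observers and trellis decoding. Theorem 1 handles Gaussian noise and compares the rate with the NRDF at a prescribed MSE. The Poisson selection rule comes from [5], [12].

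(3) A finite-rate coder and controller that are both static cannot stabilize an unstable plant with unbounded noise [11]. This does not conflict with Theorem 1, since our decoder has memory.

(4) Square-root redundancies are known in Slepian–Wolf coding [13]. The idea of turning typical noise fluctuations into a converse for *expected* distortion appears in [14], for joint source-channel coding.

**Example 1.** Let $A=aI$ with $|a|\ge1$, and let $B=I$. For a fixed total distortion $D$ and $p\to\infty$,
$$R_{\rm ml}(D)=\frac p2\ln\Big(a^2+\frac pD\Big)+(1+o(1))\sqrt{\tfrac32\,p\ln p}.$$

**Example 2.** Stack independent copies of any fixed source (1), and allow any fixed distortion per copy. Averaging over sign changes and permutations of the blocks shows that (3) has a block-diagonal minimizer with equal blocks. Thus $\kappa,\vartheta,\chi$ do not depend on the number of copies, and the excess in (7) is $(1+o(1))\sqrt{\frac p2\ln p}$. No smallness of the distortion is required here.

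## VI. Conclusions and Future Directions

A memoryless fixed-length encoder with shared randomness can track any source (1) at any prescribed MSE. In the regimes of Corollary 1 and Example 2, it reaches the NRDF per dimension. For regular sources without stable modes, in the range of Corollary 1, removing the loop raises the excess rate from $O(\ln p)$ to at least order $\sqrt p$.

For $D$ proportional to $p$, our bounds for general memoryless encoders still differ by a factor of order $\sqrt{\ln p}$. Theorem 2(a) closes this gap, at small $D/p$, only for shift-invariant encoders. A converse for general encoders in the presence of stable modes is also open. Finally, our decoder uses an exhaustive search, and an efficient replacement would be valuable.

## Appendix A: Proof of Theorem 1

All constants in this appendix are absolute. We first analyze the scheme for an arbitrary feasible $P$. Put
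$$\Lambda_1=\Lambda_0+3\ln\Lambda_0+C_1,\qquad\Delta=\sqrt{q\Lambda_1}+2\sqrt q+\Lambda_1,$$
where $C_1$ is chosen below. Let $M$ be the least power of two with $M\ge e\sqrt q\,|S|^{1/2}e^\Delta$. Then
$$\ln M\le\tfrac12\ln(|\Pi|/|P|)+\sqrt{p\Lambda_0}+C(\sqrt p+\Lambda_0).\tag{8}$$

**Step 1: The true path.** The variables $n_j=u_j-\Phi x_j$ are uniform on $\mathcal B$, and the $\tau_j$ are standard exponential. All of them are mutually independent and independent of the source. Given the source and the selected points, the remaining points form independent Poisson processes of no larger intensity.

Let $\nu_j,\hat x_j$ denote (5) along the selected points. Suppose the initial error were replaced by an independent vector of covariance $P$. Then (5) would be the steady-state linear least squares filter, with white innovations and error covariance $P$. Removing that independent term can only decrease covariances, so
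$$\operatorname{Cov}(\nu_1,\dots,\nu_t)\preceq I,\qquad\operatorname{Cov}(x_t-\hat x_t)\preceq P.$$

The vector $n_j$ is a projection of a uniform point on the sphere of radius $\sqrt q$ in $\mathbb R^q$. Comparing even moments gives $\mathbb Ee^{\langle v,n_j\rangle}\le e^{\|v\|^2/2}$. The same bound therefore holds for any linear function $X\in\mathbb R^n$ of the $w_j$ and $n_j$ with $\operatorname{Cov}X\preceq I$. Integrating it over a Gaussian $v$ shows that $\|X\|^2$ satisfies the hypothesis of (F5).

**Step 2: Comparing two paths.** For two paths, let $\epsilon_j$ be the $P^{-1}$-norm of the difference of their estimates. Let $\beta_j$ be the difference of their normalized innovations. Since $GSG^T\preceq\Pi\preceq\kappa P$,
$$\epsilon_j\le\sqrt\kappa\,(\epsilon_{j-1}+\|\beta_j\|).\tag{9}$$

Suppose both paths use the same point at time $j$, and let $v$ be the difference of their predictions. The new estimates differ by $P\Pi^{-1}v$, and $\beta_j=-S^{-1/2}\Phi v$. The identity $\Pi^{-1}P\Pi^{-1}+\Phi^TS^{-1}\Phi=\Pi^{-1}$ then gives
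$$\epsilon_j^2+\|\beta_j\|^2=\|v\|^2_{\Pi^{-1}}\le\rho^2\epsilon_{j-1}^2.\tag{10}$$

Fix $t$, and compare the decoded path with the true path. Suppose $\epsilon_t>1$. Let $t_0<t$ be the last time with $\epsilon_{t_0}\le1$. Let $J\subset(t_0,t]$ be the set of times at which the paths use different points, and put $k=|J|$. By (10), $\min J=t_0+1$.

Stack the true innovations over $(t_0,t]$ into a vector $\nu$. Consider the hybrid path that follows the decoded path up to $t_0$ and the true path afterwards. Its innovations over $(t_0,t]$ are $\nu+b$, where summing (10) gives $\|b\|\le1$.

The decoded path has innovations $\nu+b+T_J\delta$. Here $\delta=(u_j'-u_j)_{j\in J}$, and $T_J$ is a deterministic matrix. Its rows indexed by $J$ form a block triangular matrix with diagonal blocks $S^{-1/2}$. Hence
$$|T_J^TT_J|\ge|S|^{-k}.\tag{11}$$

Let $\nu_J$ be the orthogonal projection of $\nu$ onto the range of $T_J$, and put
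$$r_J^2=\|\nu_J\|^2+2\sum_{j\in J}\tau_j.$$
The decoded path costs no more than the hybrid path in (6). Cancel the component orthogonal to the range of $T_J$ and use $\|b\|\le1$ twice. This gives
$$\Big(\|\nu_J+T_J\delta\|^2+2\sum_{j\in J}\tau_j'\Big)^{1/2}\le r_J+2.\tag{12}$$

Put $Y_J=\max\{1,r_J/\sqrt{qk}\}$. By (12), $\|b+T_J\delta\|\le2r_J+3$, so $\sum_{j\in J}\|\beta_j\|\le4k\sqrt q\,Y_J$. Let $N=t-t_0-k$. Iterating (9) and (10) gives two bounds:
$$\epsilon_t\le5k\sqrt q\,\kappa^{k/2}Y_J,\qquad 1<\epsilon_t\le\rho^N\prod_{j\in J}\sqrt\kappa\,(1+\|\beta_j\|)\le\rho^N\big(5\sqrt{\kappa q}\,Y_J\big)^k.$$
The second uses $\epsilon_j>1$ on $(t_0,t]$ and the inequality of arithmetic and geometric means.

Multiply the square of the first bound by the $1/\Lambda_0$-th power of the second. Since $\Lambda_0\ge1$ and $\sqrt{\kappa q}\le e^{\Lambda_0}$, we obtain
$$p+\epsilon_t^2\le q\,(C\kappa)^k\rho^{N/\Lambda_0}Y_J^{3k}.\tag{13}$$

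**Step 3: Counting false paths.** Now fix a nonempty $J\subset\{1,\dots,t\}$, with $t_0=\min J-1$. Let $\mathcal E_J$ be the event that (12) holds for some choice of unselected, correctly labeled points, one for each $j\in J$.

Condition on the source and the selected points. Write $2\tau_j'$ as the squared norm of a vector in $\mathbb R^2$, so that $d\tau_j'$ becomes planar measure divided by $2\pi$. A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. Stirling's formula gives $\operatorname{vol}\mathcal B\ge(2\pi e)^{p/2}/\sqrt q$. With (11), the expected number of such choices is at most
$$\Big(\frac{|S|^{1/2}}{2\pi M\operatorname{vol}\mathcal B}\Big)^k\Big(\frac{2\pi e(r_J+2)^2}{qk}\Big)^{qk/2}\le e^{-k\Delta}\Big(\frac{r_J+2}{\sqrt{qk}}\Big)^{qk}.\tag{14}$$

By Step 1, (F5) applies to $r_J^2$ with $n=qk$. Thus $\mathbb P(Y_J^2>\psi(x))\le e^{-kx}$, where
$$\psi(x)=1+2\sqrt{x/q}+2x/q\le\min\{e^{2\sqrt{x/q}},\,2+x\}.$$
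On the event $Y_J^2\le\psi(\Lambda_1)$, the choice of $\Delta$ makes (14) at most $e^{-k\Lambda_1}$. Splitting the complementary event at the levels $\psi(\Lambda_1+i)$ gives
$$\mathbb E[Y_J^{3k};\mathcal E_J]\le(2+\Lambda_1)^{3k/2}e^{-k\Lambda_1}+\sum_{i\ge0}(3+\Lambda_1+i)^{3k/2}e^{-k(\Lambda_1+i)}\le\big(C\Lambda_1^{3/2}e^{-\Lambda_1}\big)^k.\tag{15}$$

A set $J$ of size $k$ is determined by the $k$ gaps that follow its elements, and these gaps sum to $N$. Therefore
$$\sum_{|J|=k}\rho^{N/\Lambda_0}\le(1-\rho^{1/\Lambda_0})^{-k}\le(2\Lambda_0\vartheta)^k.$$
Combining this with (13) and (15), and choosing $C_1$ large enough, we get
$$\mathbb E[p+\epsilon_t^2;\ \epsilon_t>1]\le q\sum_{k\ge1}\big(C\kappa\vartheta\Lambda_0\Lambda_1^{3/2}e^{-\Lambda_1}\big)^k\le q\sum_{k\ge1}(2\sqrt p)^{-k}\le3\sqrt p.\tag{16}$$

**Step 4: Distortion.** Let $\eta=\|x_t-\hat x_t\|_{P^{-1}}$. Step 1 and (F5) give $\mathbb E\eta\le\sqrt p$ and $\mathbb E(\eta^2-p)_+\le C\sqrt p$. We also have
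$$\|x_t-y_t\|^2\le\|x_t-\hat x_t\|^2+\|P\|\,(2\eta\epsilon_t+\epsilon_t^2).$$
The last bracket is at most $2\eta+1$ when $\epsilon_t\le1$. Otherwise it is at most $(\eta^2-p)_++2(p+\epsilon_t^2)$. By (16), for every $t$,
$$\mathbb E\|x_t-y_t\|^2\le\operatorname{tr}P+C_0\sqrt p\,\|P\|.\tag{17}$$

Finally, let $P$ attain (3). Apply (8) and (17) to the feasible matrix $P/\theta$, where $\theta=1+C_0\chi/\sqrt p$. The distortion is then at most $D$. The first term of (8) grows by at most $\frac p2\ln\theta\le C\chi\sqrt p$, and $\Lambda_0$ grows by at most $\ln\theta$. This proves (7). ∎

## Appendix B: Proof of Theorem 2

Constants now depend only on $K$, and $d_0$ is taken sufficiently small. Let $P$ be as in Lemma 1. Fix a code with a memoryless encoder that meets the constraint in (2) at a finite rate $R$. Put
$$\gamma=R-R^{\rm na}(D)+1,\qquad e_t=x_t-y_t,$$
$$a_t=\mathbb E\,l_t-H(z_t|\mathcal F_{t-1})\ge0,\qquad\delta_t=\mathbb E\,\mathbb D\big(\mathbb P_{x_t|\mathcal F_t}\,\big\|\,N(y_t,P)\big).$$

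### 1) Two lemmas

**Lemma 2 (Nearly Gaussian posteriors).** We have $\gamma\ge1$. There are arbitrarily large $t$ such that
$$a_t+\tfrac14(\delta_{t-1}+\delta_t)\le\gamma.\tag{18}$$
For such $t$ and for $j\in\{t-1,t\}$, there is a random variable $\zeta_j\ge0$ with
$$\|e_j\|\le2\sqrt D+\zeta_j,\qquad\mathbb E\zeta_j^2\le Cd\gamma.\tag{19}$$

*Proof.* Let $\delta_t^+=\mathbb E\,\mathbb D(\mathbb P_{x_{t+1}|\mathcal F_t}\|N(Ay_t,\Pi))$. Since $\rho^2\le\frac12$, (F3) gives $\delta_t^+\le\delta_t/2$. Equation (4) implies $\operatorname{tr}(\Pi^{-1}W)=\mu D$. Expanding both relative entropies and using (4), we find
$$h(x_{t+1}|\mathcal F_t)-h(x_t|\mathcal F_t)=R^{\rm na}(D)+\tfrac\mu2\big(D-\mathbb E\|e_t\|^2\big)+\delta_t-\delta_t^+.$$

Also, $H(z_t|\mathcal F_{t-1})=h(x_t|\mathcal F_{t-1})-h(x_t|\mathcal F_t)$. Sum over $t\le n$. The boundary term $h(x_{n+1}|\mathcal F_n)$ is at most $O(\ln n)$, because $\mathbb E\|e_n\|^2=O(n)$. Hence
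$$\limsup_n\frac1n\sum_{t\le n}\big(a_t+\tfrac12\delta_t\big)\le\gamma-1.$$
This gives $\gamma\ge1$ and (18).

For (19), apply (F4) to $\frac14(\|e_j\|_{P^{-1}}^2-2p)_+$. Under the Gaussian reference law, its exponential moment is at most $1+(2/e)^{p/2}\le2$. Now use $P\preceq2dI$. ∎

We also need a lower tail estimate. For $\xi\sim N(0,I_p)$ and $s\ge2$,
$$\mathbb P\big(\|\xi\|\ge\sqrt p+s-3\big)\ge e^{-s^2}.\tag{20}$$
To see this, note that the log-density of $\|\xi\|$ has its maximum at $r_0=\sqrt{p-1}\ge\sqrt p-1$. Its second derivative is at most $-1$ everywhere and at least $-2$ beyond $r_0$. So the density at $r_0+u$ is at least $e^{-u^2}/\sqrt{2\pi}$ for $u\ge0$. Integrating over $s-2\le u\le s-1$ proves (20).

**Lemma 3 (Rate margin).** Let $\xi\sim N(0,I_p)$ be independent of $\Xi$. Let $l(\Xi)$ and $\imath(\xi,\Xi)$ be integrable, with $\imath$ continuously differentiable in $\xi$. Suppose that
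$$\mathbb Ee^{\imath-l}\le1,\qquad\|\nabla_\xi\imath-\xi\|\le L+\zeta$$
for a constant $L$ and a random variable $\zeta\ge0$. Then, for every $\Lambda\ge4$,
$$\mathbb E(l-\imath)\ge\sqrt{p\Lambda}-3\sqrt p-\Lambda-L\sqrt{2\Lambda}-\big(e^\Lambda\,\mathbb E\zeta^2\big)^{1/2}.$$

*Proof.* Put $r=\|\xi\|$, and include the direction of $\xi$ in $\Xi$. Split $\partial_r(\imath-r^2/2)$ into its value clipped to $[-L,L]$ and a remainder of modulus at most $\zeta$. Integrating in $r$ gives
$$\imath=\mathbb E[\imath|\Xi]+\tfrac12(r^2-p)+Y_1+Y_2,$$
where $Y_1$ and $Y_2$ are centered given $\Xi$. By (F1), $\mathbb Ee^{\lambda Y_1}\le e^{\lambda^2L^2/2}$ and $\mathbb EY_2^2\le\mathbb E\zeta^2$.

Let $\mathcal E$ be the upper tail event of $r$ that has probability $e^{-\Lambda}$. It is independent of $\Xi$. By (20), on $\mathcal E$ we have
$$\tfrac12(r^2-p)\ge\sqrt p\,(r-\sqrt p)\ge\sqrt{p\Lambda}-3\sqrt p.$$
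Jensen's inequality gives $\mathbb E[\imath-l|\mathcal E]\le\Lambda$ and $\mathbb E[-Y_1|\mathcal E]\le L\sqrt{2\Lambda}$. The Cauchy–Schwarz inequality gives $|\mathbb E[Y_2|\mathcal E]|\le(e^\Lambda\mathbb E\zeta^2)^{1/2}$. Take the conditional expectation of the decomposition given $\mathcal E$. ∎

From now on, $t$ satisfies (18) and $w=w_{t-1}$. In parts (a) and (b) we may assume $\gamma\le\sqrt{p\Lambda}$, since otherwise there is nothing to prove. As $e^\Lambda d=\sqrt p$, it follows that
$$(e^\Lambda d\gamma)^{1/2}\le\sqrt p\,\Lambda^{1/4}.\tag{21}$$

### 2) Proof of part (a)

By shift invariance, the map $\tilde f=f_t(x_t+\cdot)$ is independent of $(x^t,f_1,\dots,f_{t-1})$. Hence $w$ is independent of
$$\Xi=(x^{t-1},f_1,\dots,f_{t-1},\tilde f),$$
and $l_t$ is a function of $\Xi$. Let $\pi$ be the conditional density of $x_t$ given $\mathcal F_{t-1}$. It is also determined by $\Xi$. Put
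$$\imath=-\ln\mathbb P(z_t|\mathcal F_{t-1})=-\ln\int\pi(Ax_{t-1}+Bw+u)\,1\{\tilde f(u)=\tilde f(0)\}\,du.$$
Kraft's inequality gives $\mathbb Ee^{\imath-l_t}\le1$.

Since $\pi$ is a convolution with $N(0,W)$, we have $-B^T\nabla\ln\pi(x_t)=\mathbb E[w|x_t,\mathcal F_{t-1}]$. Differentiating with $\Xi$ held fixed therefore gives
$$\nabla_w\imath=\mathbb E[w|\mathcal F_t].$$

The vector $w$ differs from $B^{-1}(e_t-Ae_{t-1})$ by a function of $\mathcal F_t$. By (19) and conditional Jensen,
$$\|\nabla_w\imath-w\|\le C\sqrt D+\zeta,\qquad\mathbb E\zeta^2\le Cd\gamma.$$
Since $\mathbb E(l_t-\imath)=a_t\le\gamma$, Lemma 3 and (21) prove (a).

### 3) Proof of part (b)

Let $\Sigma_t=\operatorname{Cov}(x_t)$. Because $A$ has no stable eigenvalue, $v^T\Sigma_tv=\sum_{j<t}\|B^T(A^T)^jv\|^2$ increases to infinity for every unit vector $v$. By compactness, $\Sigma_t^{-1}\to0$.

Write
$$w=\mathbb E[w|x_t]+U_t\xi,\qquad U_t=(I-B^T\Sigma_t^{-1}B)^{1/2},$$
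where $\xi\sim N(0,I)$ is independent of $\Xi=(x_t,f)$. As $t\to\infty$, we have $U_t\to I$ and $\mathbb E\|w-\xi\|^2\to0$.

Let $\phi$ be the $N(0,W)$ density, and put
$$\imath=-\ln\mathbb P(z_t|x_{t-1},f)=-\ln\int\phi(Bw+u)\,1\{f_t(x_t+u)=f_t(x_t)\}\,du.$$
Again $l_t$ is a function of $\Xi$, and $\mathbb Ee^{\imath-l_t}\le1$. Differentiation gives $\nabla_\xi\imath=U_t\hat w$, where
$$\hat w=\mathbb E[w|x_{t-1},z_t,f]=\mathbb E[w|x_{t-1},\mathcal F_t].$$

We have $w-\hat w=B^{-1}(e_t-\mathbb E[e_t|x_{t-1},\mathcal F_t])$. So for large $t$, (19) gives the hypothesis of Lemma 3 with $L=C\sqrt D$ and $\mathbb E\zeta^2\le Cd\gamma$. On the other hand,
$$\mathbb E(l_t-\imath)=a_t+I(x_{t-1};z_t|\mathcal F_{t-1})\le\gamma+\tfrac12\mathbb E\|B^{-1}Ae_{t-1}\|^2\le\gamma+C(D+d\gamma).$$
Here we used data processing and the capacity bound for the Gaussian channel from $x_{t-1}$ to $x_t$. Finally, $d\gamma\le\sqrt{D\Lambda}\le D+\Lambda$. Lemma 3 and (21) prove (b).

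### 4) Proof of part (c)

Revealing $x_{t-1}$ cost $O(D)$ in part (b). To avoid this loss, we split the noise in half and perturb only the first half.

Change coordinates by $B^{-1}$, so that $B=I$, $\|P\|\le Cd$ and $\|\Pi-I\|\le Cd$. Inequality (18) is unchanged, and (19) persists up to constants. Write $w=w'+w''$ with independent $N(0,I/2)$ summands, and put
$$v=Ax_{t-1},\qquad m=v+w',\qquad x_t=m+w''.$$

**Step 1: A change of measure.** Let $s=\sqrt{\ln(1/d)}$, and take $d_0$ small enough that $s\ge12$. Put $r=\sqrt2\|w'\|$ and $r_1=\sqrt p+s-3$. Define $\tilde{\mathbb P}$ by the density
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\varpi(w')=Z^{-1}e^{-2s(r_1-r)_+}.$$
By (20), $Z\ge d$, so $\varpi\le1/d$. Also, $\|\nabla\ln\varpi\|\le3s$.

From $0\le\tilde{\mathbb E}\ln\varpi\le s^2-2s\,\tilde{\mathbb E}(r_1-r)_+$ we get $\tilde{\mathbb E}r\ge\sqrt p+s/4$. Consequently,
$$\tilde{\mathbb E}\|w'\|^2-\mathbb E\|w'\|^2\ge s\sqrt p/4.\tag{22}$$

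Under both measures, $w'$ is spherically symmetric and independent of $(x^{t-1},f,w'')$. The smallest eigenvalue of $\operatorname{Cov}v$ tends to infinity. Hence the total variation distance between the two laws of $(m,f)$ tends to zero as $t\to\infty$.

**Step 2: Nearly linear scores.** Put $\mathcal G_0=\mathcal F_{t-1}$ and $\mathcal G_1=\mathcal F_t$. Given $\mathcal G_i$, define a Gaussian law $Q_i$ for $(x_{t-1},m,x_t)$ as follows.

- Under $Q_0$, draw $x_{t-1}\sim N(y_{t-1},P)$, and generate $m$ and $x_t$ with the original Gaussian noises.
- Under $Q_1$, draw $x_t\sim N(y_t,P)$, and draw $(x_{t-1},m)$ from $Q_0(\cdot|x_t)$.

Under $Q_i$, the vector $m$ has a law $N(m_i,V_i)$, where $m_0=Ay_{t-1}$ and
$$V_0=\Pi-\tfrac12I,\qquad V_1=V_0-V_0\Gamma V_0,\qquad\Gamma=\Pi^{-1}(\Pi-P)\Pi^{-1}.$$
For small $d$, we have $\Gamma\succeq I/2$ and $0\prec V_i\preceq I$.

The word $z_t$ is a function of $(x_t,f)$. By the chain rule and (18), the expected relative entropy of $\mathbb P(\cdot|\mathcal G_i)$ from $Q_i$ is therefore at most $\delta_{t-1}+\delta_t\le4\gamma$.

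Under $\tilde{\mathbb P}$, the corresponding quantity is at most $s^2+(4\gamma+1)/d$. Indeed, $\mathbb D(\tilde{\mathbb P}\|\mathbb P)\le s^2$ and $\tilde{\mathbb P}\le\mathbb P/d$. Moreover, the mean positive part of a log-likelihood ratio exceeds its mean by at most one.

For the rest of this step and for Step 3, work under either measure, with $\varpi=1$ in the case of $\mathbb P$. Let $\sigma_i$ be the gradient of the log-density of $m$ given $\mathcal G_i$. Differentiating the two noise densities gives
$$\sigma_0=\mathbb E[\,2v-2m+\nabla\ln\varpi(w')\mid m,\mathcal G_0\,],$$
$$\sigma_1=\mathbb E[\,2v+2x_t-4m+\nabla\ln\varpi(w')\mid m,\mathcal G_1\,].$$
The same formulas under $Q_i$, without $\varpi$, give $-V_i^{-1}(m-m_i)$.

The covariance of $v$ under $Q_0$ and that of $v+x_t$ under $Q_1$ have norm at most $Cd$. Apply (F4) conditionally on $(m,\mathcal G_i)$. The factor $d$ cancels the factor $1/d$ above, and we obtain
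$$\mathbb E\|\sigma_i+V_i^{-1}(m-m_i)\|^2\le C(\gamma+s^2).\tag{23}$$

**Step 3: A formula for the information.** Put
$$J_i=\mathbb E\,\sigma_i\sigma_i^T,\qquad E_i=\mathbb E(m-m_i)(m-m_i)^T.$$
Integration by parts shows that the second moment matrix of the vector in (23) is
$$J_i-2V_i^{-1}+V_i^{-1}E_iV_i^{-1}.\tag{24}$$
This matrix is thus positive semidefinite, with trace $O(\gamma+s^2)$. By (F2) and (23), and then by (24),
$$h(m|\mathcal G_i)=\tfrac12\ln|2\pi V_i|+\tfrac12\operatorname{tr}(V_i^{-1}E_i)+O(\gamma+s^2)=\tfrac12\ln|2\pi V_i|+p-\tfrac12\operatorname{tr}(V_iJ_i)+O(\gamma+s^2).$$

Because the encoder is memoryless, Bayes' rule gives $\sigma_1=\sigma_0+\alpha$, where
$$\alpha=\nabla_m\ln\mathbb P(z_t|m,f)=2\,\mathbb E[w''|m,z_t,f].$$
Since $\mathbb E[\alpha|m,\mathcal G_0]=0$, we have $J_1=J_0+\mathbb E\,\alpha\alpha^T$. Subtract the two entropies and eliminate $J_0$ by (24). This yields
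$$I(m;z_t|\mathcal G_0)=c_0+\tfrac12\operatorname{tr}(\Gamma E_0)+\tfrac12\mathbb E\,\alpha^TV_1\alpha+O(\gamma+s^2),\tag{25}$$
where $c_0$ is the same under both measures.

**Step 4: Comparing the two measures.** Let $I$ and $\tilde I$ denote the left side of (25) under $\mathbb P$ and $\tilde{\mathbb P}$.

The function $\mathbb E[\alpha^TV_1\alpha|m,f]$ is the same under both measures and is bounded by $2p$. By Step 1, its two expectations differ by $o(1)$ as $t\to\infty$. Next,
$$E_0=A\,\mathbb E[e_{t-1}e_{t-1}^T]A^T+p^{-1}\mathbb E\|w'\|^2\,I_p,$$
and only the second term depends on the measure. So (22) and (25) give, for large $t$,
$$\tilde I-I\ge s\sqrt p/16-C(\gamma+s^2).\tag{26}$$

It remains to show that the code leaves no room for this increase. Define
$$\Psi(m,f)=\mathbb E\big[\,l_t+\ln\mathbb P(z_t|m,f)\mid m,f\,\big].$$
This function is the same under both measures, and it is nonnegative by Kraft's inequality. We have $\mathbb E\Psi=a_t+I\le\gamma+I$. The Gaussian channel bound gives $I\le\mathbb E\|m-m_0\|^2$, which by (19) stays bounded along our sequence of times.

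Fix $\varepsilon>0$. Let $\mathcal T$ be the set on which the density of $m$ under $\tilde{\mathbb P}$ is at most $1+\varepsilon$ times its density under $\mathbb P$. By Step 1, $\tilde{\mathbb P}(m\notin\mathcal T)\to0$.

Condition on whether $m\in\mathcal T$. Use Kraft's inequality on $\mathcal T$ and the Gaussian channel bound on its complement. This gives
$$\tilde I\le\ln2+(1+\varepsilon)\,\mathbb E\Psi+\tilde{\mathbb E}\big[\|m-m_0\|^2;\ m\notin\mathcal T\big].$$
Since $m-m_0=Ae_{t-1}+w'$, (19) bounds the last term by $C\gamma+o(1)$. Taking $\varepsilon$ small and then $t$ large, we get $\tilde I\le I+C\gamma$.

Together with (26), this gives $\gamma\ge c\,s\sqrt p-Cs^2$, which is (c). ∎
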